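\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Et}{\E_\theta}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}

\begin{document}

\title[Minimax rate for Hawkes processes]
{Minimax rate for a partially observed interacting system of Hawkes processes: subcritical case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We observe $K$ individuals in a subcritical system of $N$ Hawkes processes which interact in mean field through an Erd\H os--R\'enyi graph with unknown parameter $p$. The baseline rate and the memory kernel are unknown. The kernel is square integrable and has a moment of order $q\ge1$. Liu, Xu and Zhang proved a central limit theorem for an estimator of $p$ computed from the time window $[t,2t]$. We show that for $1\le t\le c_0N^2/\sqrt K$, the minimax error from this window, over a sufficiently large bounded class of parameters, is of order
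\[
\min\Big\{1,\ \frac1{\sqrt K}+\frac N{t\sqrt K}+\Big(\frac N{K\sqrt t}\Big)^{2q/(2q+1)}\Big\}.
\]
In this range the first two terms of their rate are therefore optimal. The third can be lowered, but not to $N/(K\sqrt t)$. For weak interactions and $t=o(N^2/\sqrt K)$, we also show that a regular estimator with rate $K^{-1/2}$ has asymptotic variance at least $2p^2(1-p)^2$. The lower bounds concern the Hawkes system itself, with its hidden individuals and its hidden graph.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A Hawkes process \cite{H} is a point process in which each event raises the rate of later events. Systems of such processes are standard models for spike trains, order flows and exchanges of messages.

When the number of components is fixed and all are observed, there is a developed statistical theory, which includes maximum likelihood \cite{O} and minimax estimation of the kernel \cite{RS}. For one stationary process with a completely monotone kernel of tail exponent $\gamma\in(0,1)$, Herrera-Mar\'in \cite{HM} recently showed that the minimax rate for the branching ratio is $t^{-\gamma/(2\gamma+1)}$.

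Large networks were first considered by Delattre and Fournier \cite{DF}, who estimated the density $p$ of the interaction graph from the activity of all $N$ individuals. Liu \cite{L} extended their analysis to the case where only $K$ individuals are seen. Liu, Xu and Zhang \cite{LXZ} then proved a central limit theorem for the same estimator. If the kernel has a moment of order $q>3$, its error is of order
\begin{equation}\label{old}
\frac1{\sqrt K}+\frac N{t\sqrt K}+\frac NK\sqrt{\frac{\Delta_t}t},\qquad \Delta_t\sim \tfrac12t^{4/(q+1)},
\end{equation}
and it is asymptotically Gaussian whenever one of the three terms dominates. In \cite[Section 2.3]{DF} and \cite[Section 4]{L}, Gaussian toy models are used to argue that \eqref{old}, without the factor $\Delta_t$, is close to optimal. Chevallier, L\"ocherbach and Ost \cite{CLO} give similar evidence for a related system of binary chains, and leave a rigorous lower bound for their model as an open problem. The difficulty is that the likelihood is an average over the unseen graph and, under partial observation, over the unseen trajectories as well.

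\subsection{Setting}
Let $\mu>0$, $p\in(0,1]$, and let $\phi:[0,\infty)\to[0,\infty)$ be integrable. Let $\theta=(\theta_{ij})_{i,j\le N}$ be i.i.d.\ Bernoulli$(p)$ variables. Given $\theta$, the counting processes $Z^1,\dots,Z^N$ start from $0$, have no common jumps, and have intensities
\begin{equation}\label{system}
\lambda^i_s=\mu+\frac1N\sum_{j=1}^N\theta_{ij}\int_0^{s-}\phi(s-u)\,dZ^j_u .
\end{equation}
This system is well posed by \cite[Proposition 1]{DF}.

\subsection{Assumptions}
Put $\Lambda=\int_0^\infty\phi$. For $q\ge1$ and $L\ge2$, let $\Theta(q,L)$ be the set of $(\mu,\phi,p)$ such that
\[
\frac1L\le\mu\le L,\quad p\ge\frac1L,\quad \frac1L\le\Lambda p\le1-\frac1L,\quad
\int_0^\infty s^q\phi(s)ds\le L,\quad \int_0^\infty\phi^2\le L .
\]
This is assumption $H(q)$ of \cite{LXZ}, with $p>0$ and with uniform constants.

\subsection{Model}\label{model}
We shall use the branching description of Hawkes and Oakes \cite{HO}. Each individual produces \emph{immigrant} events at rate $\mu$. An event of individual $j$ at time $u$ has \emph{children} on individual $i$ according to a Poisson process of intensity $N^{-1}\theta_{ij}\phi(\cdot-u)$. An immigrant and its descendants form a \emph{cluster}. Given $\theta$, the clusters form a Poisson process, and their superposition solves \eqref{system}.

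\subsection{Main goal}
The estimator of \cite{L,LXZ} is a function of the increments $(Z^i_s-Z^i_t)_{i\le K,\,t\le s\le2t}$. We want the order of the minimax risk
\[
\mathcal R_{N,K,t}=\inf_{\tilde p}\ \sup_{(\mu,\phi,p)\in\Theta(q,L)}\E|\tilde p-p|,
\]
where $\tilde p$ runs over all measurable functions of these increments. The expectation includes the randomness of $\theta$. The numbers $N$, $q$ and $L$ are known.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $\one$ for the vector of ones, and $\Et$ for the expectation given $\theta$. Functions on $[0,\infty)$ are extended by zero to $\R$, and $f^{*n}$ is the $n$-fold convolution, with $f^{*0}$ the Dirac mass at $0$. The norms $\|\cdot\|_r$ refer to counting measure on individuals and Lebesgue measure on times. The total variation norm of a signed measure is $\|\cdot\|$, so two probability measures are at distance at most $2$. The constant $C$ may change at each occurrence, and never depends on $N$, $K$ or $t$. Throughout, $1\le K\le N$, $t\ge1$, and
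\[
\alpha=\frac N{t\sqrt K},\qquad \e=\frac N{K\sqrt t},\qquad \beta=\frac{Kt}{N^2}.
\]

\section{Main result}

\subsection{Main result}
We keep the first two statistics of \cite{DF,L}:
\[
\hat m=\frac1{Kt}\sum_{i\le K}(Z^i_{2t}-Z^i_t),\qquad
\hat v=\frac NK\sum_{i\le K}\Big(\frac{Z^i_{2t}-Z^i_t}t-\hat m\Big)^2-\frac Nt\hat m .
\]
We replace the third one. Set $\Delta=\max\{1,\e^{-2/(2q+1)}\}$ and
\[
f_1=\frac{1_{[\Delta,2\Delta)}-1_{[4\Delta,5\Delta)}}{\sqrt\Delta},\qquad
f_2=\frac{1_{[0,3\Delta)}-1_{[3\Delta,6\Delta)}}{2\sqrt\Delta}.
\]
Fix disjoint sets $S_1,S_2\subset[K]$ of size $\lfloor K/2\rfloor$, and define
\[
Y^l_s=\frac1{|S_l|}\sum_{i\in S_l}\int f_l(s-u)\,dZ^i_u,\qquad
\hat w=\hat m+\frac{2N}t\int_{3t/2}^{2t}Y^1_sY^2_s\,ds .
\]
The cross-correlation of $f_1$ and $f_2$ is constant near the origin, like the flat-top lag windows of \cite{PR}. Finally, put
\[
\hat p=\Phi(\hat m,\hat v,\hat w),\qquad
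\Phi(u,v,w)=\frac{u^2(1-\sqrt{u/w})^2}{v_++u^2(1-\sqrt{u/w})^2}.
\]
We set $\hat p=0$ if this is undefined or if $12\Delta>t$. Thus $\hat p\in[0,1]$ only uses the window $[t,2t]$. Let
\[
r_{N,K,t}=\min\Big\{1,\ \frac1{\sqrt K}+\frac N{t\sqrt K}+\Big(\frac N{K\sqrt t}\Big)^{2q/(2q+1)}\Big\}.
\]

\begin{theorem}\label{main}
There are absolute constants $L_0,c_0,c>0$ with the following property. Let $q\ge1$ and $L\ge L_0$.

(i) There is $C=C(q,L)$ such that, for all $1\le K\le N$ and $t\ge1$,
\[
\sup_{\Theta(q,L)}\E|\hat p-p|\le C\,r_{N,K,t}.
\]

(ii) For all $1\le K\le N$ and $1\le t\le c_0N^2/\sqrt K$, we have $\mathcal R_{N,K,t}\ge c\,r_{N,K,t}$.
\end{theorem}

\begin{cor}\label{consistency}
Let $q\ge1$ and $L\ge L_0$, and consider a sequence of $(N,K,t)$ with $K\to\infty$. Then $\mathcal R_{N,K,t}\to0$ if and only if $t/\max\{N/\sqrt K,\,N^2/K^2\}\to\infty$.
\end{cor}

\begin{remark}
Theorem 2.1 of \cite{LXZ} has three cases, according to the dominant term of \eqref{old}. In the first case its rate is optimal provided $t\le c_0N^2/\sqrt K$. In the second case $t=o(N)$, so its rate is always optimal. In the third case its rate is never optimal, because our third term equals $\e\sqrt\Delta$ with $\Delta\le t^{1/(2q+1)}=o(\Delta_t)$. Some loss with respect to $\e$ is nevertheless unavoidable, for every finite $q$.

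For example, take $K=N^{3/4}$ and $t=N$. The toy models suggest the rate $N^{-1/4}$. The bound \eqref{old} is of order $N^{-1/4+2/(q+1)}$, and tends to $0$ only if $q>7$. The minimax rate is $N^{-q/(4q+2)}$ for every $q\ge1$.
\end{remark}

The first two terms remain when the nuisance parameters $\mu$ and $p\phi$ are known and the observation starts at time $0$. We prove this for weak interactions.

\begin{theorem}\label{local}
Fix $p_0\in(0,1)$. There are $\eta,c_0,c>0$, depending only on $p_0$, with the following property. Fix $\mu\in[1/2,1]$ and $h\ge0$ with $\|h\|_1\le\eta$ and $\|h\|_\infty\le\eta$. Consider the parameters $(\mu,h/p,p)$, and let $\tilde p$ be any estimator based on $(Z^i_s)_{i\le K,\,s\le2t}$.

(i) If $1\le t\le c_0N^2/\sqrt K$, then
\[
\sup_{p_0\le p\le(1+p_0)/2}\E|\tilde p-p|\ge c\min\Big\{1,\frac1{\sqrt K}+\frac N{t\sqrt K}\Big\}.
\]

(ii) Let $K\to\infty$ and $t\sqrt K/N^2\to0$. Assume that $\sqrt K(\tilde p-p)$ converges in law to $\cN(0,v)$, both for $p=p_0$ and for $p=p_0+K^{-1/2}$. Then $v\ge2p_0^2(1-p_0)^2$.
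\end{theorem}

\begin{remark}
The variance printed in \cite[Theorem 2.1(i)]{LXZ} is $p^2(1-p)^2$. It comes from the last display of Appendix B of that paper. The sum there runs over ordered pairs $j\ne j'$, so its variance in fact tends to $2p^2(1-p)^2$. After this correction, the variance coincides with our lower bound. None of our proofs relies on \cite{LXZ}.
\end{remark}

We prove no lower bound for $t>c_0N^2/\sqrt K$. We claim the third term of the lower bound only for the window $[t,2t]$.

\subsection{Heuristics for the three terms}
This subsection is informal. Put $\rho=\Lambda p$ and $m=\mu/(1-\rho)$. The long-run rate of individual $i$ is close to $m(1+\rho\xi_i)$, where $\xi_i$ is the relative fluctuation of its in-degree and has variance $(1-p)/(pN)$. Estimating the dispersion of $K$ such rates, each measured with an error of order $t^{-1/2}$, gives the first two terms.

This dispersion only determines $\rho^2(1-p)/p$. One must read $\rho$ from the covariance between individuals, which is seen with noise level $\e$. Adding to the kernel a mass $\delta$, spread over a length $b$, goes unnoticed if $\delta/\sqrt b\le\e$. The moment condition permits this if $\delta b^q\le1$. Balancing the two constraints gives the third term. This exchange of slow excitation against immigration is the mechanism of \cite{HM}. Here it has to be combined with a change of the graph.

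One must also show that no other statistic helps. For example, the dispersion of the $K^2$ pairwise covariances should give $p$ with an error of order $1/\beta$. This reaches $K^{-1/2}$ when $t=N^2/\sqrt K$, which explains our range. To control all statistics at once, we use the immigrants without children. They form an independent Poisson process, which smooths the law of the observation. A perturbation of the model can then be measured by the $L^2$ norms of the changes in the cumulants of the observed individuals. We never need the likelihood.

\subsection{Plan of the paper}
Section \ref{prelim} contains preliminaries, and Section \ref{upper} studies the three statistics. Section \ref{cumulants} bounds total variation in terms of cumulants. Section \ref{compare} applies this bound to changes of the graph and of the kernel. The main results are proved in Section \ref{final}. Four technical lemmas are proved in the appendices.

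\section{Preliminaries}\label{prelim}

In this section and the next, $(\mu,\phi,p)\in\Theta(q,L)$ and constants depend only on $q$ and $L$.

\subsection{Some notations}
Put $h=p\phi$, $\rho=\|h\|_1$, $m=\mu/(1-\rho)$, $\psi=\sum_{n\ge1}h^{*n}$ and $\sigma(p)=\sqrt{(1-p)/p}$. Define
\[
W(i,j)=\frac{\theta_{ij}}{pN},\qquad \xi=W\one-\one .
\]
The $\xi_i$ are i.i.d.\ and centered, with $\E\xi_i^2=\sigma(p)^2/N$ and $\E\xi_i^4\le C/N^2$. Set
\begin{equation}\label{mean}
\Psi_{ij}=\sum_{n\ge1}W^n(i,j)h^{*n},\qquad m^i_s=\mu\Big(1+\sum_j\int_0^s\Psi_{ij}\Big).
\end{equation}
Since $W^n\one=\one+\sum_{l<n}W^l(W\one-\one)$, we have, whenever the series converge,
\begin{equation}\label{minfty}
m^i_\infty=m\Big(1+\sum_{l\ge0}\rho^{l+1}\big(W^l(W\one-\one)\big)_i\Big).
\end{equation}

Let $a=1+1/L$, so that $a\rho\le1-L^{-2}$, and let $\Omega=\{\max_i(1+\xi_i)\le a\}$. Hoeffding's inequality gives $\PP(\Omega^c)\le C/N$. Put $\chi=\sum_{n\ge1}a^nh^{*n}$. From $\|h^{*n}\|_2\le\rho^{n-1}\|h\|_2$ and $\int s^qh^{*n}\le n^q\rho^{n-1}\int s^qh$, we get
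\[
\|\chi\|_1+\|\chi\|_2\le C,\qquad \int_s^\infty\chi\le Cs^{-q}.
\]
On $\Omega$ we have $W^n(i,j)\le Ca^n/N$ for $n\ge1$. Hence, on $\Omega$,
\begin{equation}\label{basic}
\Psi_{ij}\le C\chi/N,\qquad m^i_s\le C,\qquad 0\le m^i_\infty-m^i_s\le Cs^{-q}.
\end{equation}
We write $X=O_k(r)$ if $\E[1_\Omega|X|^k]^{1/k}\le Cr$.

\begin{lemma}\label{matrix}
Let $i,j\in[N]$, and let $S\subset[N]$ be nonempty.

(i) $\E[(\sum_{l\in S}W(i,l)\xi_l)^2]\le C/N^2$.

(ii) $m^i_\infty=m(1+\rho\xi_i)+O_2(1/N)$.

(iii) $\big\|\frac N{|S|}\sum_{l\in S}\Psi_{lj}-\psi\big\|_1=O_1(|S|^{-1/2})$.
\end{lemma}

\subsection{Some auxiliary processes}
Let $M^i_s=Z^i_s-\int_0^s\lambda^i_udu$. Inserting $dZ=dM+\lambda\,du$ in \eqref{system} and iterating, as in \cite[Lemma 11]{DF}, gives
\[
\lambda^i_s=m^i_s+\sum_j\int_0^{s-}\Psi_{ij}(s-u)\,dM^j_u .
\]
We regard $Z$, $M$ and $U=dZ^i_s-m^i_sds$ as random measures on $\mathbb X=[N]\times[0,\infty)$. Let $f$ be bounded with bounded support; it may depend on $\theta$. Then
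\begin{equation}\label{UM}
U(f)=M(f+\Psi^*f),\qquad \Psi^*f(j,u)=\sum_i\int f(i,s)\Psi_{ij}(s-u)\,ds .
\end{equation}
On $\Omega$, the positive operator $\Psi^*$ has norm at most $C$ on $L^1$, on $L^2$ and for the supremum norm. The $M^i$ are orthogonal martingales, so on $\Omega$
\begin{equation}\label{linear}
\Et[M(f)^2]+\Et[U(f)^2]\le C\|f\|_2^2,\qquad \Et[(\lambda^i_s)^2]\le C .
\end{equation}

\begin{lemma}\label{quadratic}
Let $B$ be a bounded symmetric function on $\mathbb X^2$ with bounded support. Suppose that $\|B(x,\cdot)\|_2+\sup_y|B(x,y)|\le b(x)$ for all $x$. Then, on $\Omega$, the variance of $\iint B\,dU\,dU$ given $\theta$ is at most $C\|b\|_2^2$.
\end{lemma}

Both lemmas are proved in Appendix \ref{appA}.

\section{The three estimators}\label{upper}

In this section we assume $K\ge2000$, $\alpha\le1$ and $\e\le1$. Then $t\ge\sqrt N\ge\sqrt K$. Since $\e\ge t^{-1/2}$, we also have $\Delta\le t^{1/3}\le t/12$. Put $r_0=K^{-1/2}+\alpha$.

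\subsection{First and second estimators}

\begin{lemma}\label{firsttwo}
We have $\hat m=m+O_1(r_0)$ and $\hat v=m^2\rho^2\sigma(p)^2+O_1(r_0)$.
\end{lemma}

\begin{proof}
Let $g_i$ be the indicator of $\{i\}\times(t,2t]$. Write $(Z^i_{2t}-Z^i_t)/t=y_i+u_i$, where $y_i=t^{-1}\int_t^{2t}m^i_sds$ and $u_i=U(g_i)/t$. Bars denote averages over $i\le K$. By \eqref{basic}, Lemma \ref{matrix}(ii) and \eqref{linear},
\[
y_i=m(1+\rho\xi_i)+O_2(N^{-1}+t^{-1}),\qquad \bar u=O_2((Kt)^{-1/2}).
\]
The first claim follows. For the second, write
\[
\hat v=\frac NK\sum_{i\le K}(y_i-\bar y)^2+\frac{2N}K\sum_{i\le K}(y_i-\bar y)u_i
+\Big(\frac NK\sum_{i\le K}u_i^2-\frac Nt\bar y\Big)-N\bar u^2-\frac Nt\bar u .
\]
The last two terms are $O_1(\alpha)$. We have $\frac NK\sum(\xi_i-\bar\xi)^2=\sigma(p)^2+O_1(K^{-1/2})$ and $\sqrt N(N^{-1}+t^{-1})\le r_0$. So the first term is $m^2\rho^2\sigma(p)^2+O_1(r_0)$. By \eqref{linear}, the second term is $O_2(\sqrt{N/(Kt)})$, and $N/(Kt)=\alpha K^{-1/2}\le r_0^2$.

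To the third term we apply Lemma \ref{quadratic}, with $b=2N/(Kt^{3/2})$ on $[K]\times(t,2t]$ and $b=0$ elsewhere. Its conditional standard deviation is at most $C\alpha$. On $\Omega$ we have $0\le\Psi^*g_i\le C/N$ and $\|\Psi^*g_i\|_1\le Ct$. So \eqref{UM} gives $|\Et u_i^2-y_i/t|\le C/(Nt)$, and the conditional mean of the third term is $O(1/t)$.
\end{proof}

\subsection{Third estimator}

\begin{lemma}\label{third}
We have $\hat w=m(1-\rho)^{-2}+O_1(r_0+\e\sqrt\Delta+\Delta^{-q})$.
\end{lemma}

\begin{proof}
We work on $\Omega$. Let $J=[3t/2,2t]$, $e^l_s=\Et Y^l_s$ and $\tilde Y^l=Y^l-e^l$.

{\bf Step 1.} Since $\int f_l=0$, the primitive of $f_l$ is supported in $[0,6\Delta]$, and its $L^2$ norm is at most $C\Delta$. The increasing function $m^i$ varies by at most $C/t$ on $[t,\infty)$. Integration by parts and Young's inequality give $\|e^l\|_{L^2(J)}\le C\Delta/t$. Therefore $\frac Nt|\int_Je^1e^2|\le CN\Delta^2/t^3\le C\alpha$. By \eqref{linear} and $\|f_l\|_1\le3\sqrt\Delta$, the terms $\frac Nt\int_Je^1\tilde Y^2$ and $\frac Nt\int_Je^2\tilde Y^1$ are $O_2(\alpha\Delta^{3/2}/t)$, hence $O_2(\alpha)$.

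{\bf Step 2.} The variable $\frac{2N}t\int_J\tilde Y^1\tilde Y^2$ is a quadratic form in $U$. Its symmetrized kernel is bounded by $CN/(tK^2)$. It vanishes unless both points lie in $[K]\times[t,2t]$ and their times differ by at most $6\Delta$. By Lemma \ref{quadratic}, the conditional standard deviation is at most
\[
C\frac N{tK^2}\sqrt{K\Delta}\sqrt{Kt}=C\e\sqrt\Delta .
\]

{\bf Step 3.} Put $\psi^l_j=\frac N{|S_l|}\sum_{i\in S_l}\Psi_{ij}$ and $F^l_j=|S_l|^{-1}1_{\{j\in S_l\}}f_l+N^{-1}\psi^l_j*f_l$. By \eqref{UM}, for $s\in J$,
\[
N\Et[\tilde Y^1_s\tilde Y^2_s]=N\sum_{j=1}^N\int_0^sF^1_j(x)F^2_j(x)\,m^j_{s-x}\,dx .
\]
As $S_1$ and $S_2$ are disjoint, $N\|F^1_jF^2_j\|_1\le C(K^{-1}1_{\{j\le K\}}+N^{-1})$. Moreover $\|F^l_j1_{(t,\infty)}\|_2\le C/(Nt)$, and $|m^j_{s-x}-m|\le C/t+|m^j_\infty-m|$ for $x\le t$. We may thus replace $m^j_{s-x}1_{\{x\le s\}}$ by $m$, with an error $O_1(r_0)$. By Lemma \ref{matrix}(iii) and Young's inequality, we may then replace $\psi^l_j$ by $\psi$, with an error $O_1(K^{-1/2})$. Let $\nu=\sum_{n\ge0}h^{*n}$ and $R(x)=\int f_1(u)f_2(u+x)du$. We obtain
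\[
N\Et[\tilde Y^1_s\tilde Y^2_s]=m\Big(\iint R(x-y)\,\nu(dx)\nu(dy)-R(0)\Big)+O_1(r_0).
\]
Now $|R|\le1$, and $R=1$ on $[-\Delta,\Delta]$. The measure $\nu$ has mass $(1-\rho)^{-1}$, and $\nu((\Delta,\infty))\le C\Delta^{-q}$. So the bracket equals $(1-\rho)^{-2}-1+O(\Delta^{-q})$. Adding $\hat m$ concludes the proof.
\end{proof}

\section{Cumulants and total variation}\label{cumulants}

We turn to the lower bounds. Fix $p_0\in(0,1)$, put $A=4/p_0$, and assume $t\le N^2/\sqrt K$. Let $I$ be either $(0,2t]$ or $(t,2t]$, and let $O=[K]\times I$ be the observed region.

We now allow general matrices. A triple $(\mu,h,W)$ is \emph{admissible} if
\[
\tfrac12\le\mu\le1,\qquad h\ge0,\quad \|h\|_1\le\eta,\quad\|h\|_\infty\le\eta,\qquad 0\le W(i,j)\le A/N .
\]
We write $P(\mu,h,W)$ for the law of the events in $O$ of the system with intensities $\mu+\sum_jW(i,j)\int_0^{s-}h(s-u)dZ^j_u$.

The letter $C_*$ denotes constants which depend on $p_0$ but not on $\eta$. We choose $\eta=\eta(p_0)\le1/(4A)$ so small that the finitely many series $\sum_n(C_*\eta)^n$ met below converge. The constants $C$ may depend on $p_0$ and $\eta$.

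\subsection{A smoothing inequality}
Let $\cM$ be the space of finite signed measures on the set of finite point configurations in $O$. The product on $\cM$ is the convolution induced by superposition of configurations. It makes $(\cM,\|\cdot\|)$ a commutative Banach algebra, whose unit $1$ is the Dirac mass at the empty configuration. Such algebras are a classical tool in Poisson approximation \cite{LC,DP}. For $x\in O$ and $f\in L^1(O^k)$, put
\[
D_x=\delta_{\{x\}}-1,\qquad D(f)=\int_{O^k}f(x_1,\dots,x_k)\,D_{x_1}\cdots D_{x_k}\,dx_1\cdots dx_k .
\]
Then $D(f)D(g)=D(f\otimes g)$ and $\|D(f)\|\le2^k\|f\|_1$.

\begin{lemma}\label{smooth}
If $(\mu,h,W)$ is admissible and $f\in L^2(O^k)$, then
\[
\|P(\mu,h,W)\,D(f)\|\le2^k\sqrt{k!}\,\|f\|_2 .
\]
\end{lemma}

\begin{proof}
The childless immigrants form a Poisson process independent of the other clusters. Its rate is at least $\mu e^{-A\eta}\ge1/4$. Hence $P(\mu,h,W)=\Pi\,\Pi'$, where $\Pi$ is the law of a Poisson process of rate $1/4$ on $O$ and $\Pi'$ is a probability measure. It suffices to bound $\|\Pi D(f)\|$.

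Let $F$ be a measurable function of the configuration with $|F|\le1$. Set $F_k(x_1,\dots,x_k)=\int F\,d(\Pi D_{x_1}\cdots D_{x_k})$, the expected $k$-th difference of $F$. The Fock space isometry \cite[Theorem 1.1]{LP} states that
\[
\int F^2d\Pi=\Big(\int Fd\Pi\Big)^2+\sum_{k\ge1}\frac{4^{-k}}{k!}\|F_k\|_2^2 .
\]
Thus $\|F_k\|_2\le2^k\sqrt{k!}$. Since $\int F\,d(\Pi D(f))=\int fF_k$, the Cauchy--Schwarz inequality concludes.
\end{proof}

\subsection{Expansion over trees}
A \emph{marked tree} $T$ is a finite rooted ordered tree with a set of marked vertices containing all the leaves. We write $n=n(T)$ for its number of vertices and $k=k(T)\ge1$ for its number of marks. There are at most $8^n$ marked trees with $n$ vertices. Let $c_T\le1$ be the product, over the vertices, of the inverse factorials of the numbers of children. Writing $u\to v$ when $v$ is a child of $u$, define
\[
G_T(\mathbf a)=\sum\ \prod_{u\to v}W(a_v,a_u),\qquad
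H_T(\mathbf s)=\mu\int1_{\{s_{\rm root}\ge0\}}\prod_{u\to v}h(s_v-s_u).
\]
Here $\mathbf a\in[K]^k$ and $\mathbf s\in I^k$ give the individuals and the times of the marked vertices. The sum is over the individuals $a_u\in[N]$ of the unmarked vertices, and the integral is over their times.

Clearly $G_T\le A^nN^{1-k}$. Fix a marked vertex and eliminate the other vertices one at a time, starting from the farthest. Each elimination costs a factor $\|h\|_1$ or $\|h\|_\infty$. This gives
\begin{equation}\label{Hbounds}
\|H_T\|_\infty\le\eta^{n-1},\qquad\|H_T\|_1\le2t\eta^{n-1},\qquad\|H_T\|_2\le\sqrt{2t}\,\eta^{n-1}.
\end{equation}
The next lemma is a form of the tree expansion of Hawkes cumulants in \cite{JHR}.

\begin{lemma}\label{trees}
We have $P(\mu,h,W)=\exp\kappa$ in $\cM$, where $\kappa=\sum_Tc_TD(G_T\otimes H_T)$.
\end{lemma}

\begin{proof}
Let $\mathcal C_x$ be the cluster of an immigrant at $x$. The compound Poisson formula gives $P=\exp\kappa$ with $\kappa=\mu\int_{[N]\times[0,2t]}\E[\delta_{\mathcal C_x\cap O}-1]dx$. Moreover
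\[
\delta_{\mathcal C_x\cap O}-1=\prod_{y\in\mathcal C_x\cap O}(1+D_y)-1=\sum_{\emptyset\ne S\subset\mathcal C_x\cap O}\ \prod_{y\in S}D_y .
\]
A set $S$ and its ancestors form a subtree of the cluster, marked by $S$. Ordering the children of each vertex, which can be done in $1/c_T$ ways, turns it into an embedded copy of a marked tree $T$. The factorial moment measures of a Poisson process are the powers of its intensity. So the copies of $T$ have mean density $\mu1_{\{s_{\rm root}\ge0\}}\prod_{u\to v}W(a_v,a_u)h(s_v-s_u)$. This gives the formula. The series converges absolutely, since $\|D(G_T\otimes H_T)\|\le NtC_*^n\eta^{n-1}$.
\end{proof}

The last bound also holds for complex matrices with $|W(i,j)|\le2A/N$. Thus $\kappa$ is analytic in $W$, and may be differentiated term by term.

For $e=(i,j)\in[N]^2$, an \emph{$e$-direction} is a matrix $E$ which vanishes outside row $i$ and satisfies
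\[
|E(i,l)|\le N^{-1}\big(1_{\{l=j\}}+N^{-1}\big)\quad\text{for all }l .
\]
We write $\partial_E$ for the derivative with respect to $W$ in direction $E$. We shall consider three situations, each with its own deterministic vector $y\in\R^N$:
\begin{itemize}
\item[(a)] No restriction is made, and $y_j=1$.
\item[(b)] Only pairs $e=(i,j)$ with $i>K$ are considered, and $y_j=0$.
\item[(c)] Only directions with $E\one=0$ and matrices with $W\one=\one+x$ are considered, for a fixed $x\in\R^N$, and $y_j=|x_j|+\|x\|_1/N$.
\end{itemize}
For $e=(i,j)$ and $e'=(i',j')$, put
\[
\Gamma(e,e')=\frac K{N^4}+\frac{1_{\{e=e'\in[K]^2\}}}{N^2}+\frac{1_{\{i=i'\le K\}}\,y_jy_{j'}}{N^2},
\qquad \omega_k=N^{-(k-8)_+/2}.
\]

\begin{lemma}\label{spatial}
Fix one of these situations, a marked tree $T$ and $1\le r\le6$. There are nonnegative functions $g^\iota_e$ on $[K]^k$, with $\iota$ in a set of size at most $2n^6$, such that
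\[
|\partial_E^rG_T|\le C_*^n\omega_k\sum_\iota g^\iota_e
\]
for every $e$, every $e$-direction $E$ and every admissible $W$ allowed in that situation. For each $\iota$, they satisfy $\langle g^\iota_e,g^\iota_{e'}\rangle\le\Gamma(e,e')$. If $r\ge2$, they also satisfy
\[
\|g^\iota_e\|_2\le N^{-r},\qquad\Big\|\sum_eg^\iota_e\Big\|_2\le\frac{\sqrt K}N .
\]
Finally, $\|\partial_E^rG_T\|_1\le C_*^nN$.
\end{lemma}

The proof is in Appendix \ref{appB}.

\subsection{Martingale perturbations of the matrix}
The next result is a version of Lindeberg's replacement method. The replacements run simultaneously, in continuous time. This lets us use the near orthogonality of their effects, which would be lost if they were made one after the other.

Fix $\mu$ and $h$, and write $P(W)=P(\mu,h,W)$. Let $(W_\tau)_{\tau\in[0,1]}$ be a piecewise constant process of admissible matrices, with a bounded number of jumps. Assume that, in some filtration, it jumps by $zE_e$ with intensity $\nu_e(dz)$, for $e\in[N]^2$. Here $E_e$ is a predictable $e$-direction and $\nu_e$ is a predictable finite measure on $[-C,C]$. Assume the martingale condition $\sum_e\int z\,\nu_e(dz)\,E_e=0$. Put
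\[
v_e=\int z^2\nu_e(dz),\qquad\bar v_\tau=\max_e\E[v_e^2]^{1/2},\qquad\cV=\int_0^1\bar v_\tau\,d\tau .
\]

\begin{prop}\label{mart}
The distance $\|\E P(W_1)-\E P(W_0)\|$ is at most
\begin{itemize}
\item $C\cV/\alpha$ in situation (a);
\item $C\cV(\beta+\sqrt\beta)$ in situation (b);
\item $C\cV(\beta+\sqrt\beta)(1+\|x\|_2^2)$ in situation (c).
\end{itemize}
\end{prop}

\begin{proof}
Put $B=\beta+\sqrt\beta+\sqrt Kt\|y\|_2^2/N^2$, so that $B\ge1/N$. It suffices to prove the bound $C\cV B$. Indeed $\beta+\sqrt\beta\le2/\alpha$, and $\|y\|_2\le2\|x\|_2$ in situation (c). By Dynkin's formula, we only need to show that for each $\tau$,
\begin{equation}\label{generator}
\E\Big\|\sum_e\int\big[P(W_\tau+zE_e)-P(W_\tau)\big]\nu_e(dz)\Big\|\le C\bar v_\tau B .
\end{equation}
We expand the bracket in $z$ up to order $5$, with a remainder of order $6$. The terms of order $1$ cancel by the martingale condition.

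{\bf Step 1.} By Lemma \ref{trees}, for $r\le6$ the derivative $\partial^r_EP$ is a sum, with bounded coefficients, of terms
\begin{equation}\label{term}
P\ \prod_{l=1}^\ell D\big(\partial_E^{r_l}G_{T_l}\otimes H_{T_l}\big),\qquad r_l\ge1,\quad r_1+\dots+r_\ell=r .
\end{equation}
Let $n$ and $k$ now be the total numbers of vertices and of marks of $T_1,\dots,T_\ell$. By our choice of $\eta$, the sum of $C_*^n\eta^{n-\ell}$ over all tuples of trees is at most $C$.

Suppose $k>N$. The $L^1$ bounds show that \eqref{term} has norm at most $(Nt)^6C_*^n\eta^{n-\ell}$. As $t\le N^2$ and $n>N$, this is at most $N^{-3}C_*^n\eta^{n-\ell}$, with a larger $C_*$. These terms contribute at most $C\bar v_\tau/N$ to \eqref{generator}, and we discard them.

Suppose $k\le N$. Then $\sqrt{k!}\prod_l\omega_{k(T_l)}\le\sqrt{48!}$. By Lemma \ref{smooth} and \eqref{Hbounds}, for every function $g$ on $[K]^k$,
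\begin{equation}\label{reduce}
\big\|P\,D(g\otimes H_{T_1}\otimes\dots\otimes H_{T_\ell})\big\|\le\frac{C_*^n\eta^{n-\ell}}{\prod_l\omega_{k(T_l)}}\ t^{\ell/2}\|g\|_2 .
\end{equation}

{\bf Step 2.} Let $2\le r\le5$. All the terms \eqref{term} are evaluated at the same matrix $W_\tau$, so we may sum over $e$ before using \eqref{reduce}. We have $\int|z|^r\nu_e(dz)\le Cv_e$. By Lemma \ref{spatial}, it suffices to show that
\[
X:=t^{\ell/2}\,\E\Big\|\sum_ev_e\,g^1_e\otimes\dots\otimes g^\ell_e\Big\|_2\le C\bar v_\tau B ,
\]
where $(g^l_e)_e$ is one of the families attached to $(T_l,r_l)$. The $g^l_e$ are deterministic and nonnegative, and $\E[v_ev_{e'}]\le\bar v_\tau^2$. Hence
\[
X^2\le\bar v_\tau^2\,t^\ell\sum_{e,e'}\prod_{l=1}^\ell\langle g^l_e,g^l_{e'}\rangle .
\]
If $\ell=1$, then $r_1\ge2$, and this is at most $\bar v_\tau^2tK/N^2=\bar v_\tau^2\beta$. If $\ell\ge2$, we use $t\Gamma\le C$ to get
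\[
X^2\le C\bar v_\tau^2\sum_{e,e'}\big(t\Gamma(e,e')\big)^2\le C\bar v_\tau^2\Big(\beta^2+\frac{Kt^2\|y\|_2^4}{N^4}\Big)\le C\bar v_\tau^2B^2 .
\]

{\bf Step 3.} We bound the remainders one at a time. The segment from $W_\tau$ to $W_\tau+zE_e$ is admissible, and in situation (c) the row sums are constant along it. Use \eqref{reduce} and Lemma \ref{spatial} with $r=6$. A factor with $r_l=1$ contributes $(t\Gamma(e,e))^{1/2}$. A factor with $r_l\ge2$ contributes $\sqrt tN^{-r_l}\le N^{-r_l/2}$. Along the segment, therefore,
\[
\|\partial_{E_e}^6P\|\le C\big((t\Gamma(e,e))^3+N^{-3}\big).
\]
Since $t\le N^2/\sqrt K$, we have $(t\Gamma(e,e))^2\le C/K$. Thus
\[
\sum_e\big((t\Gamma(e,e))^3+N^{-3}\big)\le\frac CK\sum_et\Gamma(e,e)+\frac1N\le C\Big(\beta+\frac{t\|y\|_2^2}{N^2}+\frac1N\Big)\le CB .
\]
This proves \eqref{generator}.
\end{proof}

\section{Comparison of the laws of the observation}\label{compare}

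We keep the conventions of Section \ref{cumulants}. We also assume $N\ge N_0$ and $\delta\le\delta_0$, where $N_0$ is large and $\delta_0$ is small in terms of $p_0$. All the matrices below are then admissible.

Let $|p-p_0|+|\gamma-1|\le\delta$. Let $\theta$ have i.i.d.\ Bernoulli$(p)$ entries, and put $W=\theta/(pN)$ and $\xi=W\one-\one$ as before. Define
\[
\cA=\Big\{\max_{i\le K}|\xi_i|\le N^{-1/3}\Big\},\qquad\cA'=\Big\{\max_{i\le N}|\xi_i|\le N^{-1/3}\Big\}.
\]
Both events have probability at least $1-C/N$, by Hoeffding's inequality. On $\cA$, let $W^{(\gamma)}$ be obtained from $W$ by multiplying each row $i\le K$ by $(1+\gamma\xi_i)/(1+\xi_i)$. Outside $\cA$, let $W^{(\gamma)}=W$. Set
\[
Q_{\mu,h}(p,\gamma)=\E\,P(\mu,h,W^{(\gamma)}).
\]
Then $Q_{\mu,h}(p,1)$ is the law of the observation under the parameters $(\mu,h/p,p)$. The laws with $\gamma\ne1$ serve as intermediate steps.

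\subsection{Thinning the graph}

\begin{lemma}\label{thin}
If $|p-p_0|\le\delta$, then $\|Q_{\mu,h}(p,1)-Q_{\mu,h}(p_0,1)\|\le C\delta/\alpha$.
\end{lemma}

\begin{proof}
Let $p_1\ge p_2$ be the two densities. Start from $\theta/(p_1N)$, where $\theta$ has density $p_1$. At independent uniform times in $[0,1]$, replace each entry $\theta_{ij}/(p_1N)$ by $\theta_{ij}\zeta_{ij}/(p_2N)$, with independent Bernoulli$(p_2/p_1)$ variables $\zeta_{ij}$. The jump of entry $(i,j)$ is $z/N$, where $z$ is bounded, centered, and has variance at most $C\delta$. Until the entry has been replaced, the replacement occurs at rate $1/(1-\tau)$. Hence $\bar v_\tau\le C\delta(1-\tau)^{-1/2}$ and $\cV\le C\delta$. We conclude by Proposition \ref{mart}(a).
\end{proof}

\subsection{Reduction to the degrees}
For $t\gg N$, Lemma \ref{thin} is not enough, because the rates of the observed individuals are measured accurately. We show that these rates then carry essentially all the local information on $p$.

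Let $V$ be independent of $\theta$, with density $(1-|v|)_+$. Let $F_{p,\gamma}$ be the law of $\gamma(\xi_1+V/(pN))$. Adding a small noise to remove the lattice structure is a familiar device in the comparison of experiments, see \cite{C}.

\begin{prop}\label{degrees}
For given $\mu$ and $h$, there is a Markov kernel $\cK$, not depending on $(p,\gamma)$, such that for $|p-p_0|+|\gamma-1|\le\delta$,
\[
\Big\|Q_{\mu,h}(p,\gamma)-\int_{\R^K}\cK(x)\,F_{p,\gamma}^{\otimes K}(dx)\Big\|\le C\Big(\delta(1+\beta)+\frac{t\sqrt K}{N^2}+\frac1N\Big).
\]
\end{prop}

\begin{proof}
Say that a random row has \emph{type} $(x_i,d_i)$ if it equals $(1+x_i)/d_i$ on a uniformly chosen subset of $[N]$ of size $d_i$, and vanishes elsewhere. For $x\in\R^K$ with $\|x\|_\infty\le3N^{-1/3}$, put $d_i^0=\lfloor p_0N(1+x_i)\rfloor$. Let $\cK(x)$ be the mean of $P(\mu,h,\cdot)$ over the following matrix with independent rows. Row $i\le K$ has type $(x_i,d^0_i)$. The other rows have i.i.d.\ Bernoulli$(p_0)$ entries, divided by $p_0N$. For other $x$, let $\cK(x)$ be any fixed law.

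We may work on $\cA$, at a cost $C/N$. This event depends only on the degrees $d_i=pN(1+\xi_i)$, $i\le K$. Given these degrees, the rows of $W^{(\gamma)}$ are independent, and row $i\le K$ has type $(\gamma\xi_i,d_i)$. We transform this matrix in three steps.

{\bf Step 1: adding noise.} At independent uniform times, replace $\gamma\xi_i$ by $x_i=\gamma(\xi_i+V_i/(pN))$, where the $V_i$, $i\le K$, are independent copies of $V$. The jump of row $i$ is a bounded centered multiple of $(\theta_{il}/N^2)_l$. This is an $(i,j)$-direction for every $j$, so we may share its intensity equally among the $N$ values of $j$. Then $\cV\le C/N$. By Proposition \ref{mart}(a), the cost is at most $C/(N\alpha)=Ct\sqrt K/N^2$.

{\bf Step 2: the hidden rows.} Condition on the first $K$ rows. Apply the construction of Lemma \ref{thin} to the other rows only, to connect the densities $p$ and $p_0$. By Proposition \ref{mart}(b), the cost is at most $C\delta(\beta+\sqrt\beta)$.

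{\bf Step 3: the observed rows.} Condition on the hidden rows and on $(x_i,d_i)_{i\le K}$. We must pass from the types $(x_i,d_i)$ to the types $(x_i,d_i^0)$. Since $d_i+V_i=pN(1+x_i/\gamma)$, we have $|d_i-d_i^0|\le C\delta N+2$. We compare each of the two with the types $(x_i,d_i\wedge d_i^0)$. So it suffices to bound the cost of lowering each degree by some $n_i\le C\delta N+2$.

In row $i$, at each of $n_i$ independent uniform times, delete a uniformly chosen point of the support. Then rescale the row so that its sum remains $1+x_i$. If the current support $S$ has size $d$ and $j$ is deleted, the row jumps by
\[
(1+x_i)\Big(\frac{1_{S\setminus\{j\}}}{d-1}-\frac{1_S}d\Big).
\]
As $d\ge p_0N/2$, this is a bounded multiple of an $(i,j)$-direction. Its entries sum to zero, and its average over $j\in S$ is zero. So the martingale condition holds, and we are in situation (c).

At time $\tau$, the number $R_i$ of deletions still to come is Binomial$(n_i,1-\tau)$, and each $j\in S$ is deleted at rate $R_i/((1-\tau)d)$. Since $\E[R_i^2]\le n_i^2(1-\tau)$, we get $\cV\le C(\delta+1/N)$. The vector of the $N$ row sums is at mean squared distance at most $C$ from $\one$. After removing the conditioning, Proposition \ref{mart}(c) bounds the cost by $C(\delta+1/N)(\beta+\sqrt\beta)$.

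We add the three costs and use $(\beta+\sqrt\beta)/N\le2t\sqrt K/N^2$.
\end{proof}

For laws with densities $f$ and $f'$, write $\mathsf H=\|\sqrt f-\sqrt{f'}\|_2$ for the Hellinger distance. The next lemma is proved in Appendix \ref{appC}.

\begin{lemma}\label{llt}
For $l=1,2$, let $|p_l-p_0|+|\gamma_l-1|\le\delta$ and $s_l=\gamma_l\sigma(p_l)$. Then
\[
\big|\mathsf H(F_{p_1,\gamma_1},F_{p_2,\gamma_2})-\mathsf H\big(\cN(0,s_1^2),\cN(0,s_2^2)\big)\big|\le C\Big(\frac\delta{\sqrt N}+\frac1N\Big).
\]
\end{lemma}

Recall that $\|F^{\otimes K}-F'^{\otimes K}\|\le2\sqrt K\,\mathsf H(F,F')$ and that
\begin{equation}\label{gauss}
\mathsf H^2\big(\cN(0,s_1^2),\cN(0,s_2^2)\big)=2-2\big(\cosh\log(s_1/s_2)\big)^{-1/2}.
\end{equation}
With the notation of Lemma \ref{llt}, Proposition \ref{degrees} therefore gives
\begin{equation}\label{graphchange}
\|Q_{\mu,h}(p_1,\gamma_1)-Q_{\mu,h}(p_2,\gamma_2)\|\le C\Big(\sqrt K|s_1-s_2|+\delta(1+\beta)+\frac{t\sqrt K}{N^2}+\frac1{\sqrt N}\Big).
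\end{equation}

\subsection{Changing the kernel}\label{kernelsec}
Here $p=p_0=1/2$ and $I=(t,2t]$. For $b\ge1$ and $0\le\tau\le\delta$, put
\[
h_\tau=\frac\eta2\,1_{[0,1]}+\frac\tau b\,1_{[0,b]},\qquad\rho_\tau=\frac\eta2+\tau,\qquad\mu_\tau=1-\rho_\tau,\qquad\gamma_\tau=\frac{\rho_0}{\rho_\tau}.
\]
The choice of $\mu_\tau$ keeps the mean rate equal to $1$. The choice of $\gamma_\tau$ keeps the rate of each observed individual almost fixed.

\begin{prop}\label{kernel}
If $b^3\le t$ and $K\le t^2$, then
\[
\big\|Q_{\mu_0,h_0}(\tfrac12,1)-Q_{\mu_\delta,h_\delta}(\tfrac12,\gamma_\delta)\big\|\le C\delta\Big(1+\sqrt\beta+\frac1{\e\sqrt b}\Big)+\frac CN .
\]
\end{prop}

\begin{proof}
We work on $\cA'$, at a cost $C/N$. Put $W_\tau=W^{(\gamma_\tau)}$ and $P_\tau=P(\mu_\tau,h_\tau,W_\tau)$, and denote derivatives in $\tau$ by dots. By Lemma \ref{trees}, $\dot P_\tau=P_\tau\dot\kappa$. We show that $\E[1_{\cA'}\|P_\tau\dot\kappa\|]\le C(1+\sqrt\beta+1/(\e\sqrt b))$, treating the trees according to their number of marks.

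We have $W_\tau=R_\tau W$, where $R_\tau$ is diagonal and bounded, and the entries of $\dot R_\tau$ are $O(N^{-1/3})$. Note that $N^{-1/3}\le b^{-1/2}$, because $b^3\le t\le N^2$. Define $\Psi_{ij}$ and $m^i_s$ by \eqref{mean}, for the triple $(\mu_\tau,h_\tau,W_\tau)$.

{\bf Step 1: one mark.} These trees are paths. Their total contribution to $\kappa$ is $D(\kappa_1)$, with $\kappa_1(i,s)=m^i_s$. Split $\xi=\xi'+\xi''$, where $\xi'$ is supported on $[K]$ and $\xi''$ on its complement. Then $W_\tau\one-\one=\gamma_\tau\xi'+\xi''$, and \eqref{minfty} reads
\[
m^i_\infty=1+\rho_0\xi'_i+\rho_\tau\xi''_i+\sum_{l\ge1}\rho_\tau^{l+1}\big(W_\tau^{l-1}R_\tau(\gamma_\tau W\xi'+W\xi'')\big)_i .
\]
Hence $|\dot m^i_\infty|\le CN^{-1/3}$ for all $i$. For $i\le K$, the first three terms do not depend on $\tau$. With $\zeta_i=|(W\xi')_i|+|(W\xi'')_i|$, this gives
\[
|\dot m^i_\infty|\le C(\zeta_i+\|\zeta\|_1/N),\qquad i\le K .
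\]
By Lemma \ref{matrix}(i), $\E\zeta_i^2\le C/N^2$. Next, $h_\tau^{*l}$ is supported in $[0,lb]$ and $A\eta\le1/4$. So for all $i$ and $s$,
\[
|\dot m^i_s-\dot m^i_\infty|\le C\sum_{l>s/b}l(A\eta)^l\le C2^{-s/b}.
\]
Therefore $\E[1_{\cA'}\|\dot\kappa_1\|_2]\le C\sqrt{Kt}\,(N^{-1}+2^{-t^{2/3}})\le C(\sqrt\beta+1)$. We then apply Lemma \ref{smooth}.

{\bf Step 2: two marks.} Either one mark is an ancestor of the other, or the tree branches at an unmarked vertex. The total contribution is $D(\kappa_2)$, where
\[
\kappa_2\big((i,s),(i',s')\big)=m^i_s\Psi_{i'i}(s'-s)+\frac12\sum_{j=1}^N\int_0^\infty m^j_u\Psi_{ij}(s-u)\Psi_{i'j}(s'-u)\,du .
\]
We have $\Psi_{ij}\le\chi_\tau/N$, with $\chi_\tau=\sum_{l\ge1}A^lh_\tau^{*l}$. This function satisfies $\|\chi_\tau\|_1+\|\chi_\tau\|_2\le C$ and $\int_s^\infty\chi_\tau\le C2^{-s/b}$. Since $\|\dot h_\tau\|_2=b^{-1/2}$, Young's inequality and Step 1 give
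\[
\|\dot\Psi_{ij}\|_2\le\frac C{N\sqrt b},\qquad m^j_u\le C,\qquad|\dot m^j_u|\le C\big(b^{-1/2}+2^{-u/b}\big).
\]
Fix $i$, $i'$ and $s\ge t$. By Young's inequality again, the norm of $\dot\kappa_2$ in $L^2(ds')$ is at most
\[
\frac CN\Big(b^{-1/2}+2^{-s/b}+\int_0^s2^{-u/b}\chi_\tau(s-u)du\Big)\le\frac CN\big(b^{-1/2}+2^{-t/(2b)}\big)\le\frac C{N\sqrt b}.
\]
Thus $\|\dot\kappa_2\|_2\le CK\sqrt t/(N\sqrt b)=C/(\e\sqrt b)$, and we apply Lemma \ref{smooth}.

{\bf Step 3: at least three marks.} We have $\|\dot h_\tau\|_1\le1$ and $\|\dot h_\tau\|_\infty\le1$. So the derivative of $G_T\otimes H_T$ has $L^1$ norm at most $C(C_*\eta)^nNt$, and $L^2$ norm at most
\[
C(C_*\eta)^n\sqrt t\,N^{1-k}K^{k/2}\le C(C_*\eta)^n\sqrt\beta\,N^{-(k-3)/2}.
\]
For $3\le k\le N$, we use Lemma \ref{smooth} and $k!\le6N^{k-3}$. For $k>N$, we use the $L^1$ bound, as in Step 1 of the proof of Proposition \ref{mart}. The sum over these trees is at most $C(\sqrt\beta+1)$. The $L^1$ bound, which holds for all $k$, also justifies differentiating $\kappa$ term by term.
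\end{proof}

\section{Proof of the main result}\label{final}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Since $|\hat p-p|\le1$, we may assume $K\ge2000$, $\alpha\le1$ and $\e\le1$. The point $(m,\,m^2\rho^2\sigma(p)^2,\,m(1-\rho)^{-2})$ is mapped by $\Phi$ to $1/(1+\sigma(p)^2)=p$. As the parameters range over $\Theta(q,L)$, this point stays in a compact subset of $\{0<u<w\}$. The function $\Phi$ is Lipschitz on a neighbourhood of that subset. We conclude by Lemmas \ref{firsttwo} and \ref{third}, since $\PP(\Omega^c)\le C/N$ and $\e\sqrt\Delta=\Delta^{-q}=\e^{2q/(2q+1)}$.
\end{proof}

For the lower bounds we use Le Cam's two-point inequality. Let $Q_1,Q_2$ be the laws of the observation under two parameter values, with graph densities $p_1,p_2$. Integrating $|\tilde p-p_1|+|\tilde p-p_2|\ge|p_1-p_2|$ against $Q_1\wedge Q_2$ shows that
\begin{equation}\label{lecam}
\|Q_1-Q_2\|\le1\quad\Longrightarrow\quad\max_{l=1,2}\int|\tilde p-p_l|\,dQ_l\ge\frac{|p_1-p_2|}4 .
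\end{equation}
If $1\le t\le c_0N^2/\sqrt K$ with $c_0\le1$, then $\beta\le\sqrt K$ and $N\ge c_0^{-1/2}$. So $N\ge N_0$ when $c_0$ is small, and the last two terms in the bracket of \eqref{graphchange} are each at most $c_0^{1/4}$. Below, $c_1$ is another small constant.

\begin{proof}[Proof of Theorem \ref{local}]
Take $I=(0,2t]$.

(i) We compare $p_0$ with $p_0+\delta$. For $\delta=c_1\min\{1,\alpha\}$, Lemma \ref{thin} bounds the distance between the two laws by $Cc_1$. For $\delta=c_1/\sqrt K$, the bound \eqref{graphchange} with $\gamma_1=\gamma_2=1$ gives $C(c_1+c_0^{1/4})$. Both are at most $1$ when $c_0$ and $c_1$ are small. We apply \eqref{lecam} with the larger of the two values of $\delta$.

(ii) Let $p_1=p_0+K^{-1/2}$. We have
\[
\log\frac{\sigma(p_0)}{\sigma(p_1)}\sim\frac1{2p_0(1-p_0)\sqrt K}.
\]
By Lemma \ref{llt} and \eqref{gauss}, the Hellinger affinity of $F_{p_0,1}^{\otimes K}$ and $F_{p_1,1}^{\otimes K}$ satisfies
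\[
\Big(1-\tfrac12\mathsf H^2(F_{p_0,1},F_{p_1,1})\Big)^K\longrightarrow\exp\Big(-\frac1{16p_0^2(1-p_0)^2}\Big).
\]
With $\delta=K^{-1/2}$, the error in Proposition \ref{degrees} tends to $0$. Apply to these two product laws the kernel $\cK$, and then the statistic $\sqrt K(\tilde p-p_0)$. The resulting laws converge weakly to $\cN(0,v)$ and $\cN(1,v)$. The affinity does not decrease under a Markov kernel, and it is upper semicontinuous under weak convergence. The affinity of the two limits is $\exp(-1/(8v))$, read as $0$ if $v=0$. Hence $8v\ge16p_0^2(1-p_0)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Take $p_0=1/2$, so that $\eta$ is an absolute constant, and put $L_0=2/\eta$. We use the notation of Section \ref{kernelsec}. For $1/2\le p\le3/4$, the parameters $(\mu_0,h_0/p,p)$ lie in $\Theta(q,L)$. So Theorem \ref{local}(i) gives $\mathcal R_{N,K,t}\ge c\min\{1,K^{-1/2}+\alpha\}$.

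It remains to obtain the third term. We may assume $\alpha\le1$, so that $K\le t^2$. Choose
\[
b=\Delta,\qquad\delta=c_1b^{-q}=c_1\min\{1,\e\}^{2q/(2q+1)},\qquad p'=\frac1{1+\gamma_\delta^2}.
\]
Then $b^3\le t$, $\sigma(p')=\gamma_\delta\,\sigma(1/2)$, and $c\delta\le p'-1/2\le C\delta$. The kernel $\phi'=h_\delta/p'$ satisfies $\int s^q\phi'\le\eta+2\delta b^q\le1$ and $\int\phi'^2\le4\eta^2$. Hence $(\mu_\delta,\phi',p')\in\Theta(q,L)$.

Apply Proposition \ref{kernel}. Then apply \eqref{graphchange}, with $C\delta$ in place of $\delta$, to the pairs $(1/2,\gamma_\delta)$ and $(p',1)$, for which $s_1=s_2$. This gives
\[
\big\|Q_{\mu_0,h_0}(\tfrac12,1)-Q_{\mu_\delta,h_\delta}(p',1)\big\|\le C\Big(\delta+\delta\beta+\frac\delta{\e\sqrt b}+c_0^{1/4}\Big).
\]
Here $\delta\le c_1$, and $\delta/(\e\sqrt b)\le c_1$ by the choice of $b$. From $\beta^2\le K$ we get $\beta^3\le K\beta=\e^{-2}$. From $q\ge1$ we get $\delta\le c_1\e^{2/3}$. Hence $\delta\beta\le c_1$. The distance is therefore at most $1$ when $c_0$ and $c_1$ are small. By \eqref{lecam}, $\mathcal R_{N,K,t}\ge c\delta$.
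\end{proof}

\begin{proof}[Proof of Corollary \ref{consistency}]
The condition says that $\alpha\to0$ and $\e\to0$. It is sufficient by Theorem \ref{main}(i). If it fails, then along a subsequence $r_{N,K,t}$ is bounded below and $t\sqrt K/N^2\le C\max\{N^{-1},K^{-3/2}\}\to0$. Theorem \ref{main}(ii) then applies.
\end{proof}

\appendix

\section{Proof of Lemmas \ref{matrix} and \ref{quadratic}}\label{appA}

\subsection{Proof of Lemma \ref{matrix}}
(i) Given row $i$, the $\xi_l$ with $l\ne i$ are independent and centered, with variance at most $C/N$. Their coefficients are at most $C/N$. The term $l=i$ is bounded by $C/N$. The claim follows.

(ii) By (i), $(W\xi)_j=O_2(1/N)$ for all $j$. On $\Omega$, $W^n(i,j)\le Ca^n/N$ for $n\ge1$. Hence $(W^l\xi)_i=O_2(a^l/N)$ for $l\ge1$. We insert this in \eqref{minfty}.

(iii) Consider the row vectors $c_n=\frac N{|S|}\sum_{l\in S}W^n(l,\cdot)$. Since $c_n=c_1W^{n-1}$,
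\[
c_n-\one^\top=(c_1-\one^\top)W^{n-1}+\sum_{l=0}^{n-2}(\one^\top W-\one^\top)W^l .
\]
The entries of $c_1-\one^\top$ and of $\one^\top W-\one^\top$ are averages of at least $|S|$ bounded i.i.d.\ centered variables. So $c_n(j)-1=O_1(na^n|S|^{-1/2})$. We multiply by $\|h^{*n}\|_1=\rho^n$ and sum over $n$. \qed

\subsection{Proof of Lemma \ref{quadratic}}
By \eqref{UM}, $\iint B\,dU\,dU=\iint\tilde B\,dM\,dM$, where $\tilde B$ is obtained by applying $\mathrm{Id}+\Psi^*$ in each variable. By Minkowski's inequality, $\tilde B$ satisfies the assumption of the lemma with $\tilde b=C(b+\Psi^*b)$, and $\|\tilde b\|_2\le C\|b\|_2$. Let $X(x)$ be the integral of $\tilde B(x,\cdot)$ against $M$ over the points strictly earlier than $x$. There are no common jumps, so
\[
\iint\tilde B\,dM\,dM=\int\tilde B(x,x)Z(dx)+2\int X(x)M(dx).
\]
By \eqref{linear}, the first term has conditional variance at most $C\|\tilde b\|_2^2$. For $f$ as in \eqref{linear}, the Burkholder--Davis--Gundy inequality gives
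\[
\Et[M(f)^4]\le C\Et[Z(f^2)^2]\le C(\|f\|_2^4+\|f\|_4^4).
\]
Hence $\Et[X(x)^4]\le C\tilde b(x)^4$. The second term has conditional variance $4\int\Et[X(x)^2\lambda(x)]dx$. By the Cauchy--Schwarz inequality and \eqref{linear}, this is at most $C\|\tilde b\|_2^2$. \qed

\section{Proof of Lemma \ref{spatial}}\label{appB}

Let $e=(i,j)$. The derivative $\partial^r_EG_T$ is a sum over the ordered choices of $r$ distinct edges of $T$, on which $W$ is replaced by $E$. There are at most $n^6$ choices. Fix one. Let $u_1,\dots,u_r$ be the children in the chosen edges. Let $u_0$ be the parent of one of them that is closest to the root. The vertices $u_0,\dots,u_r$ are distinct.

For a vertex $u$, put $\pi^u_i(\mathbf a)=1_{\{a_u=i\}}$ if $u$ is marked, and $\pi^u_i=1/N$ otherwise. Each of the $n-1$ edges contributes at most $A/N$. Each unmarked vertex can take $N$ labels, unless its label is prescribed. So the term under study is bounded in absolute value by
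\[
C_*^n\,N^{1-k}\,\big(\pi^{u_0}_j+N^{-1}\big)\prod_{l=1}^r\pi^{u_l}_i .
\]
This proves the $L^1$ bound. We expand the bracket, and write each of the two resulting products as $C_*^n\omega_kg_e$. This defines the families $(g_e^\iota)_e$, apart from one case modified below.

Fix such a family. Suppose that $s$ of its $r+1$ factors are indicators, so that $s\le\min\{k,7\}$. Then
\[
\omega_k\|g_e\|_2\le N^{1-k}N^{-(r+1-s)}K^{(k-s)/2}=N^{-r}\Big(\frac{\sqrt K}N\Big)^{k-s}.
\]
As $\sqrt K/N\le N^{-1/2}$, we always have $\|g_e\|_2\le N^{-r}$. If $s<k$, we have $\|g_e\|_2\le N^{-r-1}\sqrt K$. Hence $\langle g_e,g_{e'}\rangle\le K/N^4$ as soon as $r\ge2$ or $s<k$. Two cases remain, both with $r=1$.

If $s=k=2$, then $g_e=N^{-1}1_{\{a_{u_1}=i,\,a_{u_0}=j\}}$. So $\langle g_e,g_{e'}\rangle$ is the second term of $\Gamma(e,e')$.

If $s=k=1$, then $T$ is a path, its only mark is its leaf, and this leaf is $u_1$. The corresponding term of $\partial_EG_T$ is exactly $1_{\{a=i\}}(EW^{n-2}\one)_i$, for $a\in[K]$. We claim that it is bounded by $C_*^n1_{\{a=i\}}y_j/N$. This is clear in situation (a). In situation (b) the term vanishes, since $a\le K<i$. In situation (c) we have $E\one=0$, so
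\[
EW^{n-2}\one=E\sum_{l=0}^{n-3}W^lx .
\]
For $l\ge1$, the entries of $W^lx$ are at most $A^l\|x\|_1/N$ in absolute value, and the claim follows. For this term we therefore use the single family $g_e=1_{\{a=i\}}y_j/N$. It gives the third term of $\Gamma(e,e')$.

Finally, let $r\ge2$. We bound the factors $\pi_i^{u_l}$ with $l\ge3$ by $1$. The sum over $j$ of $\pi_j^{u_0}$, or of $1/N$, equals $1$. The sum $\sum_i\pi^{u_1}_i\pi^{u_2}_i$ equals $1_{\{a_{u_1}=a_{u_2}\}}$ if both vertices are marked, and $1/N$ otherwise. In the first case $k\ge2$ and $\omega_k\|\sum_eg_e\|_2\le(\sqrt K/N)^{k-1}$. In the second case $\omega_k\|\sum_eg_e\|_2\le(\sqrt K/N)^k$. In both cases $\|\sum_eg_e\|_2\le\sqrt K/N$. \qed

\section{Proof of Lemma \ref{llt}}\label{appC}

Let $d$ be Binomial$(N,p)$, let $\varphi$ be the standard Gaussian density, and put $\Sigma=\sqrt{Np(1-p)}$ and $a_p=(1-2p)/\sqrt{p(1-p)}$. For an integer $k$, put $y=(k-Np)/\Sigma$. By Stirling's formula, uniformly for $|y|\le2N^{1/10}$ and $|p-p_0|\le\delta_0$,
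\[
\Sigma\,\PP(d=k)=\varphi(y)\Big(1+\frac{a_p(y^3-3y)}{6\sqrt N}+O\Big(\frac{1+y^6}N\Big)\Big).
\]
The density $f$ of $Y=(d+V-Np)/\Sigma$ is the linear interpolation of the left side, on a grid of mesh $1/\Sigma$. The interpolation error is $O(\varphi(y)(1+y^6)/N)$. So $f$ has the same expansion for all real $|y|\le N^{1/10}$. The remaining region has mass at most $C/N^2$, by Hoeffding's inequality. Taking square roots, we get
\[
\Big\|\sqrt f-\sqrt\varphi-\frac{a_p}{\sqrt N}\,g\Big\|_2\le\frac CN,\qquad g(y)=\frac{(y^3-3y)\sqrt{\varphi(y)}}{12}.
\]
Now $F_{p,\gamma}$ is the law of $sY/\sqrt N$ with $s=\gamma\sigma(p)$, and the common factor $1/\sqrt N$ does not affect Hellinger distances. Up to an error $C/N$ in $L^2$, the square root of the density of $sY$ is
\[
\sqrt{s^{-1}\varphi(\cdot/s)}+N^{-1/2}a_ps^{-1/2}g(\cdot/s).
\]
The map $(p,s)\mapsto a_ps^{-1/2}g(\cdot/s)$ is Lipschitz into $L^2$ near $(p_0,\sigma(p_0))$. The lemma follows from the triangle inequality. \qed

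\end{document}
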